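# Exact Regret Tail Asymptotics of KL$_{\inf}$-UCB with Nonparametric Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the probability that the asymptotically optimal $\mathrm{KL}_{\inf}$-UCB algorithm pulls a suboptimal arm more than $x$ times in $T$ rounds. Panda and Agrawal (2026) bound the logarithm of this probability for nonparametric reward classes and $x\ge\log^{1+\gamma}T$.

We determine the probability itself, for bounded and for moment-bounded rewards. Under a regularity condition, it equals a Gaussian tail plus a power law, up to a factor $1+o(1)$, uniformly over $\sqrt{\log T}\le x\le T-C\log T$. The exponent, logarithmic correction and constant of the power law are explicit, with a bounded oscillating factor in lattice cases. For bounded rewards, regularity only asks that each better arm can return a reward below the mean of the arm in question. For moment-bounded rewards it holds generically. As a consequence we obtain the asymptotics of the moments of the regret.

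## 1 Introduction

A stochastic bandit algorithm is asymptotically optimal if its expected regret attains the lower bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996). Fan and Glynn (2025) showed that this forces a heavy regret tail: after a short run of poor rewards, the best arm may be ignored for a very long time.

Panda and Agrawal (2026) study this effect for $\mathrm{KL}_{\inf}$-UCB over nonparametric classes. Write $N_i(T)$ for the number of pulls of the $i$-th best arm. Their main result (Theorem 4.5) is

$$\limsup_{T\to\infty}\ \inf_{\log^{1+\gamma}T\le x\le(1-\gamma)T}\frac{\log\mathbb P(N_i(T)>x)}{\log x}\le-(i-1).\tag{1}$$

They identify the exponent exactly for finite supports and for discrimination-equivalent classes.

Even an exact exponent fixes the probability only up to a factor $x^{o(1)}$. Moreover, (1) does not reach deviations of order $\log T$, a regime that Fan and Glynn (2022, 2025) leave to future work. This leads to the following question.

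> *Is there one formula that gives $\mathbb P(N_i(T)>x)$ with vanishing relative error, from the typical values of $N_i(T)$ up to the horizon?*

We give such a formula for both nonparametric examples of Panda and Agrawal. Our contributions are as follows.

- For their general classes, we replace (1) by a bound on the probability that holds simultaneously at all $x$ beyond the Lai–Robbins level (Theorem 3.1).
- Our main result (Theorem 4.5) concerns bounded and moment-bounded rewards. For regular non-lattice instances,
$$\mathbb P(N_i(T)>x)=(1+o(1))\Big[\bar\Phi(z_i)+c_i\,(x\log^{2+C_1}x)^{-\Theta_i}\Big]$$
uniformly over $\sqrt{\log T}\le x\le T-C\log T$. Here $\bar\Phi$ is the standard normal tail, $z_i$ is the standardized value of $x$, and $C_1$ is a parameter of the algorithm.
- We deduce the tail of the regret and its moments of every order $q\ge1$, including the critical order, which an exponent cannot decide (Corollary 5.1).

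**Organization.** Section 2 fixes the model. Section 3 describes the algorithm and the general bound. Section 4 contains the exact asymptotics, and Section 5 applies them to the regret. Proofs are in Appendix A, and Appendix B discusses earlier work.

## 2 Preliminaries

### 2.1 Multi-arm Bandit Setup

There are $K\ge2$ arms with distributions $\nu_1,\dots,\nu_K$ in a known class $\mathcal L$. Their means $\mu_a=m(\nu_a)$ satisfy $\mu_1>\dots>\mu_K$. Each arm has its own i.i.d. reward sequence, and these sequences are independent. Let $\hat\nu_{a,n}$ be the empirical distribution of the first $n$ rewards of arm $a$. The (pseudo-)regret is $R(T)=\sum_a\Delta_aN_a(T)$, where $\Delta_a=\mu_1-\mu_a$. Put

$$\mathrm{KL}_{\inf}(\eta,u)=\inf\{\mathrm{KL}(\eta,\eta'):\eta'\in\mathcal L,\ m(\eta')\ge u\},\qquad D_i=\mathrm{KL}_{\inf}(\nu_i,\mu_1).$$

With $g(n)=C_1\log(1+n)+C_2$, define

$$Z_{a,n}(u)=n\,\mathrm{KL}_{\inf}(\hat\nu_{a,n},u)-g(n).$$

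We drop the subscript $a$ when only one distribution $\nu$ is involved. The letters $c,C$ denote positive constants that may depend on the instance and change between lines.

### 2.2 Distribution Classes

The two assumptions of Panda and Agrawal imply the following one.

**Assumption 2.1.** For each $\nu\in\mathcal L$:

1. $\mathbb P(\sup_nZ_n(m(\nu))>b)\le e^{-b}$ for all $b\ge0$.
2. If $u>m(\nu)$ and $D<\mathrm{KL}_{\inf}(\nu,u)<\infty$, then $\mathbb P(\mathrm{KL}_{\inf}(\hat\nu_n,u)\le D)\le e^{-cn}$ for some $c>0$ and all $n$.

Our exact results concern the two classes below, where $p>1$. Each comes with a dimension $d$, an interval $I$ and a constraint function $\phi_u$.

| Class | $d$ | $I$ | $\phi_u(y)$ |
|---|---|---|---|
| $\mathcal L_{[0,1]}$: distributions on $[0,1]$ | 1 | $(0,1)$ | $u-y$ |
| $\mathcal L_{B,p}$: distributions on $\mathbb R$ with $\mathbb E\lvert X\rvert^p\le B$ | 2 | $(-B^{1/p},B^{1/p})$ | $(u-y,\ \lvert y\rvert^p-B)$ |

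For these classes we assume that all means lie in $I$, and that $C_1\ge d$ and $C_2\ge1$. Assumption 2.1 then holds (Agrawal et al., 2021; Panda and Agrawal, 2026, Appendix A.1).

Let $h_{\lambda,u}=1+\lambda\cdot\phi_u$, abbreviated $h_\lambda$. Let $\Lambda_u$ be the set of $\lambda\in[0,\infty)^d$ for which $h_\lambda\ge0$ on the whole reward space. For $u\in I$ this set is compact and convex, with nonempty interior. If $\eta$ belongs to the class or is an empirical distribution, then

$$\mathrm{KL}_{\inf}(\eta,u)=\max_{\lambda\in\Lambda_u}\mathbb E_\eta\log h_\lambda(X).\tag{2}$$

This duality is due to Honda and Takemura (2010) for $\mathcal L_{[0,1]}$ and to Agrawal et al. (2020, 2021) for $\mathcal L_{B,p}$.

## 3 Generalized KL$_{\inf}$-UCB and a Uniform Tail Bound

Let $f(t)=\log t+2\log\log t$. The algorithm first pulls each arm once. In each later round $t+1$ it pulls an arm maximizing $U_a(N_a(t),t)$, where

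$$U_a(n,t)=\sup\{u:Z_{a,n}(u)\le f(t)\},\qquad\sup\emptyset=-\infty.$$

Ties are broken arbitrarily. This is the algorithm to which (1) refers.

**Theorem 3.1.** Let $\mathcal L$ satisfy Assumption 2.1, and fix $i\ge2$ and $\gamma>0$. Suppose that $0<\mathrm{KL}_{\inf}(\nu_i,u)<\infty$ for $u\in(\mu_i,\mu_1]$, and put $D_i^-=\sup_{u<\mu_1}\mathrm{KL}_{\inf}(\nu_i,u)$. Then, for large $T$ and all integers $x\ge(1+\gamma)\log T/D_i^-$,

$$\mathbb P(N_i(T)>x)\le(x\log^2x)^{-(i-1)}+e^{-cx}.$$

In particular, (1) holds with a supremum in place of the infimum. For the two classes above, the hypothesis holds and $D_i^-=D_i$. The proof is in Appendix A.2.

## 4 Exact Regret Tail Characterization

From now on, $\mathcal L$ is $\mathcal L_{[0,1]}$ or $\mathcal L_{B,p}$.

### 4.1 Tail Exponent and Regular Pairs

For $\nu\in\mathcal L$ and $u\in I$ with $u\le m(\nu)$, define

$$\theta=\theta(\nu,u)=\sup\{q\ge1:\mathbb E_\nu h_\lambda^q\le1\text{ for all }\lambda\in\Lambda_u\}.$$

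For $\mathcal L_{[0,1]}$, the functions $h_\lambda$ are $r+(1-r)k$, with $r\in[0,1]$ and $k(y)=(1-y)/(1-u)$.

For $\mathcal L_{B,p}$, let $\chi(s)=\sup_y(sy-|y|^p)=(p-1)(s/p)^{p/(p-1)}$ for $s\ge0$, and put

$$k_s(y)=\frac{|y|^p-sy+\chi(s)}{B-su+\chi(s)},\qquad\lambda(r,s)=\frac{(1-r)\,(s,1)}{B-su+\chi(s)}.$$

The map $\lambda(\cdot,\cdot)$ is a homeomorphism from $[0,1)\times[0,\infty)$ onto $\Lambda_u\setminus\{0\}$, and $h_{\lambda(r,s)}=r+(1-r)k_s$. Write $J_0(s)=\mathbb E_\nu k_s^\theta$.

**Definition 4.1.** Let $u\in I$ and $u<m(\nu)$.

- In $\mathcal L_{[0,1]}$, the pair $(\nu,u)$ is *regular* if $\nu([0,u))>0$. Then $\theta$ is the unique root in $(1,\infty)$ of $\mathbb E_\nu k^\theta=1$. We set $h_*=k$.
- In $\mathcal L_{B,p}$, the pair is *regular* if the following hold, and we then set $h_*=k_{s_*}$.
  1. $\mathbb E_\nu|X|^p<B$, $\theta<\infty$, and $\mathbb E_\nu|X|^{p\theta'}<\infty$ for some $\theta'>\theta$.
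  2. $J_0(s)=1$ at exactly one point $s_*\ge0$.
  3. Either $s_*=0$ and $J_0'(0)<0$, or $s_*>0$ and $J_0''(s_*)<0$.

We call $s_*>0$ the *curved case*. All other regular pairs form the *vertex case*.

**Proposition 4.2.** Suppose that $\{q>0:\mathbb E_\nu|X|^q<\infty\}$ is an open interval containing $p$. Then for Lebesgue-almost every $(B,u)$ with $B>\mathbb E_\nu|X|^p$ and $-B^{1/p}<u<m(\nu)$, either $\theta=\infty$ or $(\nu,u)$ is regular in $\mathcal L_{B,p}$.

This covers Gaussian and lognormal rewards, and Pareto and Student rewards with a finite $p$-th moment. The value $\theta=\infty$ is possible only when $\nu$ has bounded support. The proof is in Appendix A.6.

For a regular pair, $\mathbb E_\nu h_*<1=\mathbb E_\nu h_*^\theta$, so $\theta>1$. Define

$$dQ=h_*^\theta\,d\nu,\qquad D_*=\mathbb E_Q\log h_*.$$

Convexity of $q\mapsto\mathbb E_\nu h_*^q$ gives $D_*>0$.

**Remark 4.3.** By (2) and the Donsker–Varadhan inequality, $\theta\,\mathrm{KL}_{\inf}(\eta,u)\le\mathrm{KL}(\eta,\nu)$ for $\eta\in\mathcal L$. In $\mathcal L_{[0,1]}$, equality holds at $\eta=Q$, since $\mathrm{KL}(Q,\nu)=\theta D_*$ and $\mathrm{KL}_{\inf}(Q,u)\ge D_*>0$. So for bounded rewards, $\theta$ is the infimum of ratios in the lower bound of Fan and Glynn (2025). In $\mathcal L_{B,p}$ it is at most that infimum, and $Q$ need not belong to the class.

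### 4.2 Underestimation of a Single Arm

Let $w>0$ be the largest number such that $\log h_*(X)\in w\mathbb Z$ holds $Q$-almost surely. If there is none, put $w=0$ and call the pair *non-lattice*. Write $\lfloor y\rfloor_w=w\lfloor y/w\rfloor$ and $\lfloor y\rfloor_0=y$.

Let $\mathcal H$ be the first strictly positive value of the random walk with steps $\log h_*(X)$ under $Q$. The Cramér–Lundberg constant is

$$c_0=\frac{1-\mathbb E_Qe^{-\theta\mathcal H}}{\mathbb E_Q\mathcal H}\cdot\frac{w}{e^{\theta w}-1},$$

where the last factor is $1/\theta$ if $w=0$.

In the vertex case put $\xi=0$. In the curved case, with $\mathcal N$ standard normal, put

$$v=\mathbb E_Q\big[(\partial_sk_{s_*}/h_*)^2\big],\qquad\beta=\theta v-J_0''(s_*)/\theta,\qquad\xi=\frac{v}{2\beta}\mathcal N^2.$$

Then $\mathbb Ee^{\theta\xi}=(1-\theta v/\beta)^{-1/2}<\infty$. In both cases define

$$\Psi_{\nu,u}(b)=c_0\,\mathbb E\exp\big(-\theta\lfloor b+g(b/D_*)-\xi\rfloor_w\big),\qquad c(\nu,u)=c_0\,e^{-\theta C_2}D_*^{\theta C_1}\,\mathbb Ee^{\theta\xi}.$$

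As $b\to\infty$,

$$1-o(1)\le\frac{\Psi_{\nu,u}(b)}{c(\nu,u)\,b^{-\theta C_1}e^{-\theta b}}\le e^{\theta w}+o(1).\tag{3}$$

**Proposition 4.4.** Let $(\nu,u)$ be regular and let $A$ be a sufficiently large constant. For every $\varepsilon>0$ and all large $b$,

$$(1-\varepsilon)\Psi_{\nu,u}(b+\varepsilon)\le\mathbb P\Big(\max_{b/A\le n\le Ab}Z_n(u)>b\Big)\le\mathbb P\Big(\sup_nZ_n(u+b^{-2})>b\Big)\le(1+\varepsilon)\Psi_{\nu,u}(b-\varepsilon).$$

The proof is in Appendix A.3.

### 4.3 Exact Regret Tail

Let $h^\circ$ attain the maximum in (2) for $(\nu_i,\mu_1)$. It is unique $\nu_i$-almost surely. Put

$$\sigma_i^2=\mathrm{Var}_{\nu_i}(\log h^\circ),\qquad z_i=\frac{xD_i-\log T}{\sigma_i\sqrt{\log T/D_i}}.$$

**Theorem 4.5.** Fix $i\ge2$. Suppose that $(\nu_j,\mu_i)$ is regular for every $j<i$ and that $\sigma_i>0$. There is a constant $C$ such that, for every $\varepsilon>0$, all large $T$ and all integers $x\in[\sqrt{\log T},\,T-C\log T]$,

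$$(1-\varepsilon)\Big[\bar\Phi(z_i)+\prod_{j<i}\Psi_{\nu_j,\mu_i}(f(x)+\varepsilon)\Big]\le\mathbb P(N_i(T)>x)\le(1+\varepsilon)\Big[\bar\Phi(z_i)+\prod_{j<i}\Psi_{\nu_j,\mu_i}(f(x)-\varepsilon)\Big].$$

In particular, if the pairs are non-lattice, then uniformly in this range

$$\boxed{\ \mathbb P(N_i(T)>x)=(1+o(1))\Big[\bar\Phi(z_i)+\frac{c_i}{(x\log^{2+C_1}x)^{\Theta_i}}\Big]\ }\tag{4}$$

where $\Theta_i=\sum_{j<i}\theta(\nu_j,\mu_i)$ and $c_i=\prod_{j<i}c(\nu_j,\mu_i)$. In lattice cases, (4) holds up to constant factors.

For fixed $\gamma>0$ and $x\ge(1+\gamma)\log T/D_i$, the term $\bar\Phi(z_i)$ can be omitted and the condition $\sigma_i>0$ is not needed.

*Proof outline.* Two mechanisms make $N_i(T)$ exceed $x$. In the first, the rewards of arm $i$ keep its index at time $T$ above $\mu_1$. This is a moderate deviation of a random walk and gives the Gaussian term. In the second, the index of every better arm falls below $\mu_i$ and stays there until about time $x$. Proposition 4.4 evaluates this probability. We show that the overlap of the two mechanisms and all other routes are negligible. See Appendix A.4.

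The power law overtakes the Gaussian term at $z_i\sim\sqrt{2\Theta_i\log\log T}$. The heavy tail therefore begins within $O(\sqrt{\log T\log\log T})$ pulls of the Lai–Robbins value $\log T/D_i$.

**Example 4.6.** Take $\mathcal L_{[0,1]}$ with $C_1=C_2=1$. Let $\nu_1$ be uniform, and let $\nu_2$ be non-degenerate with mean $1-1/\sqrt3$. Then $\theta=2$. Under $\nu_1$, the step $\log h_*$ is $a=\frac12\log3$ minus a standard exponential variable, so the walk is that of an M/D/1 queue. Hence $D_*=a-\frac13$ and $c_0=(1-a)/(3a-1)$, and

$$\mathbb P(N_2(T)>x)\sim\bar\Phi(z_2)+\frac{(1-a)(3a-1)}{9e^2\,x^2\log^6x}.$$

For this instance, (1) gives the exponent $-1$.

## 5 Tail and Moments of the Regret

Only one pair has to be regular for the regret itself.

**Corollary 5.1.** Let $(\nu_1,\mu_2)$ be regular and non-lattice. Write $\theta=\theta(\nu_1,\mu_2)$ and $H(x)=c_2(x\log^{2+C_1}x)^{-\theta}$.

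1. If $x_T/\log T\to\infty$, then $\mathbb P(R(T)>\Delta_2x)\sim H(x)$ uniformly over $x_T\le x\le T-C\log T$.
2. If $q>\theta$, then $\mathbb E[R(T)^q]\sim\frac{q}{q-\theta}(\Delta_2T)^qH(T)$.
3. If $1\le q\le\theta$, then $\mathbb E[R(T)^q]\sim\big(\sum_{a\ge2}\Delta_a\log T/D_a\big)^q$.

In the lattice case, parts 1 and 2 hold up to constant factors and part 3 is unchanged.

The proof is in Appendix A.5.

## 6 Conclusion, Limitations and Future Work

The pull counts of $\mathrm{KL}_{\inf}$-UCB have a Gaussian body and a power-law tail, and the sum of the two is accurate through the transition between them.

Our exact results have three limitations. They do not cover irregular pairs, for which we prove only upper bounds. They use the threshold $f(t)+g(n)$ of the generalized algorithm, and not the smaller threshold $\log t+\log\log t$. They also give no rate of convergence. Removing these limitations, and finding the corresponding formula for Thompson sampling, are natural next steps.

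## A Appendix

### A.1 Basic Estimates for the Two Classes

Let $X_1,X_2,\dots$ be i.i.d. from $\nu\in\mathcal L$, and put $S_n(\lambda)=\sum_{l\le n}\log h_\lambda(X_l)$. By (2), $Z_n(u)=\max_{\Lambda_u}S_n-g(n)$.

Let $u<u'=u+\delta$ lie in $I$, and let $\bar u=\sup I$. Take $\lambda\in\Lambda_{u'}$. Evaluating $h_{\lambda,u'}$ at $\bar u$ gives $\lambda_1\le1/(\bar u-u')$. Also $h_{\lambda,u'}=(1+\lambda_1\delta)\,h_{\lambda/(1+\lambda_1\delta),u}$. Therefore

$$0\le Z_n(u')-Z_n(u)\le\frac{n\delta}{\bar u-u'}.\tag{5}$$

The same argument shows that $\mathrm{KL}_{\inf}(\nu,\cdot)$ is continuous on $I$. By (5), for $u\in I$, the inequality $U(n,t)\ge u$ is equivalent to $Z_n(u)\le f(t)$.

Moreover $\Lambda_u\subset\Lambda_{u'}$ and $h_{\lambda,u}\le h_{\lambda,u'}$, so $\theta(\nu,\cdot)$ is nonincreasing.

Let $\pi$ be the uniform probability on $\Lambda_u$, and put $M_n(\Gamma)=\int_\Gamma e^{S_n}d\pi$.

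**Lemma A.1.**

1. Let $\hat\lambda$ maximize $S_n$, and put $\Lambda^{(n)}=(n\hat\lambda+\Lambda_u)/(n+1)$. Then $S_n\ge S_n(\hat\lambda)-1$ on $\Lambda^{(n)}$, and $e^{Z_n(u)}\le M_n(\Lambda^{(n)})$.
2. If $q\ge1$, $\rho>0$ and $\mathbb Eh_\lambda^q\le\rho$ on $\Gamma$, then $\mathbb P(\exists n:M_n(\Gamma)^q\ge\rho^ny)\le1/y$ for $y>0$.

*Proof.* On $\Lambda^{(n)}$ we have $h_\lambda\ge\frac n{n+1}h_{\hat\lambda}$, and $\pi(\Lambda^{(n)})=(n+1)^{-d}$. This gives part 1. By Jensen's inequality, $\rho^{-n}M_n(\Gamma)^q\le\rho^{-n}\int_\Gamma e^{qS_n}d\pi$. The right side is a nonnegative supermartingale starting at most at 1, so Ville's inequality gives part 2. ∎

In particular, for $u\le m(\nu)$ and every finite $q\in[1,\theta(\nu,u)]$,

$$\mathbb P\big(\sup_nZ_n(u)>b\big)\le e^{-qb}.\tag{6}$$

**Lemma A.2.** There are $c,\kappa>0$ such that for all $n$ and $\delta>0$,

$$\mathbb P\big(\mathrm{KL}_{\inf}(\hat\nu_n,m(\nu)+\delta)<c\delta^\kappa\big)\le e^{-cn\delta^\kappa}.$$

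*Proof.* Since $\mathcal L_{[0,1]}\subset\mathcal L_{1,2}$, it suffices to treat $\mathcal L_{B,p}$. Clip rewards to $[-R,R]$, where $R^{p-1}=4B/\delta$. This changes any mean in the class by at most $\delta/4$.

By Hoeffding's inequality, the clipped empirical mean is at most $m(\nu)+\delta/2$, except with probability $e^{-n\delta^2/(32R^2)}$. When this holds, every member of the class with mean at least $m(\nu)+\delta$ is at total variation distance at least $\delta/(8R)$ from $\hat\nu_n$. Pinsker's inequality then gives $\mathrm{KL}_{\inf}\ge\delta^2/(32R^2)$. Take $\kappa=2p/(p-1)$. ∎

### A.2 Proof of Theorem 3.1

Suppose that $N_i(T)>x\ge2$. The $(x+1)$-th pull of arm $i$ occurs in a round $t+1$ with $x\le t<T$. At that time $U_i(x,t)\ge U_j(N_j(t),t)$ for all $j$.

Fix $t_1>1$ and a level $u$. If $t\ge t_1$, compare the indices with $\mu_1$. If $t<t_1$, compare them with $u$. Since the indices increase with $t$ and the arms are independent,

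$$\begin{aligned}\mathbb P(N_i(T)>x)\le{}&\underbrace{\mathbb P(U_i(x,T)\ge\mu_1)}_{P_1}+\underbrace{\mathbb P(\exists n:U_1(n,t_1)<\mu_1)}_{P_2}\\&+\underbrace{\mathbb P(U_i(x,t_1)\ge u)}_{P_3}+\underbrace{\prod_{j<i}\mathbb P\big(\sup_nZ_{j,n}(u)>f(x)\big)}_{P_4}.\end{aligned}\tag{7}$$

**Controlling $P_1$.** Choose $u_1\in(\mu_i,\mu_1)$ with $\mathrm{KL}_{\inf}(\nu_i,u_1)>D_i^-/(1+\gamma)$. On the event in $P_1$,

$$\mathrm{KL}_{\inf}(\hat\nu_{i,x},u_1)\le\frac{f(T)+g(x)}x\le\frac{D_i^-}{1+\gamma}+o(1).$$

Assumption 2.1 gives $P_1\le e^{-cx}$.

**Controlling $P_2,P_3,P_4$.** Take $u=\mu_{i-1}$ and $u_2\in(\mu_i,u)$. Let $t_1=e^{\eta x}$ with $0<\eta<\mathrm{KL}_{\inf}(\nu_i,u_2)$. The same argument gives $P_3\le e^{-cx}$. The first part of Assumption 2.1 gives $P_2\le e^{-\eta x}$ and $P_4\le e^{-(i-1)f(x)}$. Decreasing $c$ finishes the proof. ∎

For the two classes, we may bound the factor $j=1$ of $P_4$ by (6). If $\theta=\theta(\nu_1,\mu_2)<\infty$, this yields

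$$\mathbb P(N_a(T)>x)=O(x^{-\theta-1})\qquad(a\ge3,\ x\ge2\log T/D_a).\tag{8}$$

### A.3 Proof of Proposition 4.4

Write $\Lambda=\Lambda_u$, $\Psi=\Psi_{\nu,u}$, $h_*=h_{\lambda_*}$ and $S_n^*=S_n(\lambda_*)$. Put

$$J(\lambda)=\mathbb Eh_\lambda^\theta,\qquad b'=b+g(b/D_*).$$

For fixed $\varepsilon$, both $\Psi(b\pm\varepsilon)$ are of order $e^{-\theta b'}$. So terms of size $O(e^{-(\theta+c)b})$ are negligible. We also write $Q$ for the law of an i.i.d. sequence from $Q$.

**Step 1: the shape of $J$.** The function $J\le1$ is convex and continuously differentiable. Strict convexity of $y\mapsto y^\theta$ and uniqueness of $s_*$ give $J<1$ except at $0$ and $\lambda_*$. At $\lambda_*$ we have $\partial_rJ=-\theta\alpha$, where $\alpha=1-\mathbb Eh_*^{\theta-1}$. Jensen's inequality gives $\alpha>0$, since $h_*$ is not constant.

In the vertex case, the partial derivatives at $\lambda_*$ in $r$ and, if present, in $s$ are negative. Hence $J(\lambda)\le1-c|\lambda-\lambda_*|$ near $\lambda_*$. By convexity of $\Lambda$,

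$$\nabla J(\lambda_*)\cdot(\lambda-\lambda_*)\le-c|\lambda-\lambda_*|\qquad(\lambda\in\Lambda).\tag{9}$$

In the curved case, write $\langle y\rangle=1+|y|^p$, and let primes on $k_s$ denote derivatives in $s$. Uniformly in $y$ and in $s$ near $s_*$,

$$|k_s'|+|k_s''|+|k_s'''|\le C\langle y\rangle,\qquad\langle y\rangle\le C(1+k_s),\qquad(k_s')^2\le Ck_s\langle y\rangle.\tag{10}$$

The first two bounds follow from the formula for $k_s$. For the third, put $t=-k_s'/(2C\langle y\rangle)$, with $C$ large, in the inequality $0\le k_{s+t}\le k_s+tk_s'+Ct^2\langle y\rangle$.

By (10) and $\theta>1$, the function $s\mapsto k_s(y)^\theta$ is twice continuously differentiable, also where it vanishes. Its first two derivatives are bounded by $C\langle y\rangle^\theta$. So $J_0$ may be differentiated twice under the expectation. With $V=k'_{s_*}/h_*$, this gives

$$\mathbb E_QV=0,\qquad\mathbb E_QV^2=v,\qquad\mathbb E_Q[k''_{s_*}/h_*]=v-\beta,$$

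$$J(\lambda(r,s_*+t))=1-\theta\alpha r-\tfrac12\theta(\beta-\theta v)t^2+o(r+t^2).\tag{11}$$

**Step 2: localization.** Fix $\theta'>\theta$ with $\mathbb E|\phi_u|^{\theta'}<\infty$. All coordinates of $\mathbb E\phi_u$ are negative. By dominated convergence, there are $u'>u$ and $\eta>0$ such that all coordinates of $\mathbb E[h_{\lambda,u'}^{\theta'-1}\phi_{u'}]$ are negative on $\Gamma_0=\{\lambda\in\Lambda_{u'}:|\lambda|\le\eta\}$.

Using $h^q-1\le qh^{q-1}(h-1)$, we obtain $\mathbb Eh_{\lambda,u'}^{\theta'}\le1$ on $\Gamma_0$. Outside $\Gamma_0$ we have $\mathbb Eh_{\lambda,u'}\le\rho_1<1$. On all of $\Lambda_{u'}$ we have $\mathbb Eh_{\lambda,u'}^{\theta'}\le\rho_2<\infty$. Apply Lemma A.1 first to $\Lambda_{u'}$, and then to $\Gamma_0$ and its complement:

$$\begin{aligned}\mathbb P(\exists n\le b/A:Z_n(u')>b)&\le\rho_2^{b/A}e^{-\theta'b},\\\mathbb P(\exists n\ge Ab:Z_n(u')>b)&\le2^{\theta'}e^{-\theta'b}+2\rho_1^{Ab}e^{-b}.\end{aligned}$$

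Take $A$ so large that both bounds are negligible and $1/A<1/D_*<A$. Put

$$\bar n=\lfloor Ab\rfloor,\qquad\tau=\inf\{n\ge b/A:Z_n(u)>b-\varepsilon\}.$$

By (5),

$$\mathbb P\big(\sup_nZ_n(u+b^{-2})>b\big)\le\mathbb P(\tau\le\bar n)+o(e^{-\theta b'}).\tag{12}$$

We now work at level $u$. Let $\mathcal B$ be an open ball around $\lambda_*$. We have $\mathbb Eh_\lambda^{\theta'}\le1$ for $|\lambda|\le\eta$, and $J<1$ on the compact set $\{\lambda\in\Lambda\setminus\mathcal B:|\lambda|\ge\eta\}$. By continuity, some $q>\theta$ satisfies $\mathbb Eh_\lambda^q\le1$ on all of $\Lambda\setminus\mathcal B$. Lemma A.1 gives

$$\mathbb P\big(\exists n:M_n(\Lambda\setminus\mathcal B)\ge e^{b-\varepsilon}\big)=o(e^{-\theta b'}).\tag{13}$$

**Step 3: behavior under $Q$.** Let $\xi_n=\max_\Lambda S_n-S_n^*$.

*Vertex case.* The vector $W=\phi_u/h_*$ is $Q$-integrable, with mean $\nabla J(\lambda_*)/\theta$. We have $S_n(\lambda)-S_n^*\le(\lambda-\lambda_*)\cdot\sum_{l\le n}W(X_l)$. By (9) and the strong law, $\xi_n=0$ for all large $n$, almost surely.

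Put $\lambda_n(\omega)=\lambda_*+\omega/n$. Since $\max_{l\le n}|W(X_l)|=o(n)$ almost surely, each fixed $\omega$ satisfies

$$\theta\big(S_n(\lambda_n(\omega))-S_n^*\big)\to\omega\cdot\nabla J(\lambda_*).\tag{14}$$

*Curved case.* For $\omega=(\rho,t)$ with $\rho\ge0$, put $\lambda_n(\omega)=\lambda(\rho/n,s_*+t/\sqrt n)$. The variable $Y=\langle X\rangle/h_*$ is $Q$-integrable, and $V^2\le CY$. For bounded $\omega$, (10) gives

$$\frac{h_{\lambda_n(\omega)}}{h_*}=1+\frac{tV}{\sqrt n}+\frac{t^2k''_{s_*}}{2nh_*}+\frac\rho n\Big(\frac1{h_*}-1\Big)+O(n^{-3/2}Y).$$

Since $\max_{l\le n}Y_l=o(n)$ almost surely, these ratios tend to 1 uniformly over the first $n$ observations. Put $\bar V_n=n^{-1/2}\sum_{l\le n}V(X_l)$. Expanding the logarithm to second order and using the strong law gives

$$S_n(\lambda_n(\omega))-S_n^*=t\bar V_n-\tfrac12\beta t^2-\alpha\rho+o(1),\tag{15}$$

almost surely and uniformly for bounded $\omega$.

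Suppose that $|\bar V_n|\le R$, and consider a large box $\{|t|\le R',\ 0\le\rho\le R'\}$. The main term of (15) has maximum $\bar V_n^2/(2\beta)\ge0$ on the box, and is below $-1$ where $|t|=R'$ or $\rho=R'$. So for large $n$, the maximum of $S_n$ on the box is a local maximum in $\Lambda$. It is global because $S_n$ is concave in $\lambda$. Thus, for every $R$,

$$\big(\xi_n-\bar V_n^2/(2\beta)\big)\mathbb 1\{|\bar V_n|\le R\}\to0\quad\text{almost surely}.$$

*Both cases.* Put $n_\pm=\lfloor b/D_*\pm b^{2/3}\rfloor$ and $\zeta_n=\xi_n-g(n)+g(b/D_*)$. Whenever $S_n^*$ is finite,

$$Z_n(u)-b=S_n^*+\zeta_n-b'.$$

The preceding results, the central limit theorem and Kolmogorov's maximal inequality give, under $Q$,

$$\zeta_{n_-}\Rightarrow\xi,\qquad\max_{n_-\le n\le n_+}|\zeta_n-\zeta_{n_-}|=o_Q(1),\qquad\max_{b/A\le n\le n_+}|\zeta_n|=O_Q(1).\tag{16}$$

The step $\log h_*$ has finite variance under $Q$, so the same maximal inequality gives

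$$Q\Big(\max_{n\le n_-}S_n^*\le b-\sqrt b,\ \ S_{n_+}^*\ge b+\sqrt b\Big)\to1.\tag{17}$$

**Step 4: paths that are atypical under $Q$.** A change of measure to $Q$ is not enough by itself, because $e^{\theta\xi_n}$ is unbounded and $h_*$ may vanish with positive $\nu$-probability. The following claim handles both difficulties.

*Claim.* Let $E_b\subset\{\tau\le\bar n\}$ be events determined at time $\tau$. If $Q(E_b)\to0$ along a sequence $b\to\infty$, then $\mathbb P(E_b)=o(e^{-\theta b'})$ along that sequence.

Let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be the open balls around $\lambda_*$ with radii $\eta_1,2\eta_1,3\eta_1$, where $\eta_1$ is small. Put $\Omega=\{\omega:\lambda_{\bar n}(\omega)\in\Lambda\cap\mathcal B_3\}$. We first prove a deterministic inequality. If $b$ is large, $b/A\le n\le\bar n$, and a maximizer $\hat\lambda$ of $S_n$ lies in $\mathcal B_2$, then

$$\int_\Omega e^{\theta S_n(\lambda_{\bar n}(\omega))}d\omega\ge c\,e^{\theta S_n(\hat\lambda)}.\tag{18}$$

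In the vertex case this follows from part 1 of Lemma A.1, because $\Lambda^{(n)}$ has volume of order $\bar n^{-d}$.

In the curved case, write $\hat\lambda=\lambda(\hat r,\hat s)$ and $\hat h=h_{\hat\lambda}$. Since $S_n(\hat\lambda)\ge0$, the function $\hat h$ is positive at each observation. Optimality in $r$ and $s$ gives

$$\sum_{l\le n}\frac1{\hat h(X_l)}\le n,\qquad\sum_{l\le n}\frac{k'_{\hat s}(X_l)}{\hat h(X_l)}=0.$$

For $|\delta|\le c/\sqrt n$, put $\upsilon=(1-\hat r)\delta k'_{\hat s}/\hat h$. By (10), $\hat h\upsilon^2\le C\delta^2(1+\hat h)$. Hence $\sum_l\upsilon(X_l)=0$ and $\sum_l\upsilon(X_l)^2\le C$. If $c$ is small, Taylor's formula and (10) give

$$h_{\lambda(\hat r,\hat s+\delta)}\ge\hat h(1+\upsilon)-C\delta^2(1+\hat h)\ge\hat h(1+\upsilon+\upsilon^2)-\frac{1+\hat h}n.$$

Take $a\in[1/n,2/n]$ and $r=\hat r+a(1-\hat r)$. Since $1+\upsilon+\upsilon^2\ge3/4$,

$$h_{\lambda(r,\hat s+\delta)}=a+(1-a)h_{\lambda(\hat r,\hat s+\delta)}\ge(1-2/n)^2\,\hat h\,(1+\upsilon+\upsilon^2).$$

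Now $\log(1+\upsilon+\upsilon^2)\ge\upsilon-\upsilon^2$ for all real $\upsilon$. Therefore $S_n\ge S_n(\hat\lambda)-C$ on a rectangle in $(r,s)$ with sides of order $1/n$ and $1/\sqrt n$. This proves (18).

Now consider the event $\{\tau\le\bar n\}$. If a maximizer of $S_\tau$ lies outside $\mathcal B_2$, then $\Lambda^{(\tau)}$ misses $\mathcal B_1$. By Lemma A.1 and (13), this has negligible probability. Otherwise (18) applies, with $S_\tau(\hat\lambda)>b-\varepsilon+g(\tau)\ge b'-C$.

Let $Q_\lambda$ be the i.i.d. law with marginal $h_\lambda^\theta\,d\nu/J(\lambda)$. Wald's likelihood ratio identity gives $\mathbb E[e^{\theta S_\tau(\lambda)};E_b]=\mathbb E_{Q_\lambda}[J(\lambda)^\tau;E_b]$. Consequently

$$e^{\theta b'}\mathbb P(E_b)\le o(1)+C\int_\Omega J(\lambda_{\bar n}(\omega))^{b/A}\,Q_{\lambda_{\bar n}(\omega)}(E_b)\,d\omega.\tag{19}$$

By Step 1, the integrand is at most $e^{-c|\omega|}$ in the vertex case and $e^{-c(\rho+t^2)}$ in the curved case.

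Fix $\omega$ and write $\lambda=\lambda_{\bar n}(\omega)$. On the first $\bar n$ observations, the part of $Q_\lambda$ that is absolutely continuous with respect to $Q$ has density

$$\mathcal R_b=\exp\big(\theta(S_{\bar n}(\lambda)-S^*_{\bar n})\big)/J(\lambda)^{\bar n}.$$

In the vertex case, $\mathcal R_b\to1$ by (14). In the curved case, (11) and (15) give $\mathcal R_b\Rightarrow\exp(\theta t\sqrt v\,\mathcal N-\theta^2vt^2/2)$. Both limits have mean one. Since $Q(E_b)\to0$, Fatou's lemma gives

$$\liminf Q_\lambda(E_b^c)\ge\liminf\mathbb E_Q[\mathcal R_b;E_b^c]\ge1.$$

So the integrand in (19) tends to zero pointwise. Dominated convergence proves the claim.

**Step 5: the renewal computation.** Let $\psi(y)=\mathbb P(\sup_{n\ge0}S_n^*>y)$. By Wald's identity, $\psi(y)$ is the $Q$-expectation of $e^{-\theta S_n^*}$ at the first passage above $y$. The renewal theorem for the ladder heights gives the Cramér–Lundberg estimate (Feller, 1971, Chapters XI–XII):

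$$\psi(y)\sim c_0e^{-\theta\lfloor y\rfloor_w}\qquad(y\to\infty).$$

For $R>1$, let $G=\{|\zeta_{n_-}|\le R,\ -\infty<S^*_{n_-}\le b-\sqrt b\}$. For fixed $\delta\in\mathbb R$, put

$$P(\delta)=\mathbb P\big(G,\ \exists n\ge n_-:S_n^*+\zeta_{n_-}>b'+\delta\big).$$

Apply the Markov property at $n_-$ and change measure up to that time. If $w>0$, then $S^*_{n_-}\in w\mathbb Z$ on $G$. In all cases we get

$$\begin{aligned}P(\delta)&=\mathbb E_Q\big[e^{-\theta S^*_{n_-}}\psi(b'+\delta-\zeta_{n_-}-S^*_{n_-});G\big]\\&=(c_0+o(1))\,\mathbb E_Q\big[e^{-\theta\lfloor b'+\delta-\zeta_{n_-}\rfloor_w};G\big].\end{aligned}$$

The last integrand is $O(e^{-\theta b'})$ on $G$. By (16), we can couple $\zeta_{n_-}$ and $\xi$ to within $\varepsilon$ with probability tending to one. Also $\mathbb Ee^{\theta\xi}<\infty$, and $b\mapsto b'$ has slope at least one. Together with (17), this gives, for sufficiently large $R$,

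$$P(-2\varepsilon)\le(1+o(1))\Psi(b-3\varepsilon),\qquad P(\varepsilon)\ge(1-\varepsilon-o(1))\Psi(b+2\varepsilon).\tag{20}$$

*Upper bound.* Let $G'=G\cap\{n_-\le\tau\le n_+,\ |\zeta_\tau-\zeta_{n_-}|\le\varepsilon\}$ and $E_b=\{\tau\le\bar n\}\setminus G'$. Then $\mathbb P(G')\le P(-2\varepsilon)$. By (16) and (17), $\limsup_bQ(E_b)\le\mathbb P(\xi\ge R)$. The claim and a diagonal argument show that $\limsup_be^{\theta b'}\mathbb P(E_b)\to0$ as $R\to\infty$. Combine this with (12) and (20).

*Lower bound.* Let $\tau'$ be the first $n\ge n_-$ with $S_n^*+\zeta_{n_-}>b'+\varepsilon$. On $G$, if $\tau'\le n_+$ and $|\zeta_{\tau'}-\zeta_{n_-}|\le\varepsilon$, then $Z_{\tau'}(u)>b$ and $b/A\le\tau'\le Ab$.

Let $E'$ be the remaining part of $G\cap\{\tau'<\infty\}$. It is determined at time $\tau'$, and $Q(E')\to0$ by (16) and (17). Hence

$$\mathbb P(E')=\mathbb E_Q[e^{-\theta S^*_{\tau'}};E']\le e^{-\theta(b'-R)}Q(E')=o(e^{-\theta b'}).$$

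The required probability is therefore at least $P(\varepsilon)-o(e^{-\theta b'})$, and (20) applies.

Since $\varepsilon$ is arbitrary and $\Psi$ is nonincreasing, the proposition follows. ∎

### A.4 Proof of Theorem 4.5

Write $L=\log T$ and $D=D_i$. All estimates below are uniform over the stated range of $x$, and $x\to\infty$ throughout that range.

**The Gaussian term.** Here $P_1=\mathbb P(Z_{i,x}(\mu_1)\le f(T))$. Let

$$E_0=\Big\{\max_{n\le x}Z_{i,n}(\mu_1)\le L-1\Big\},$$

and let $S_n^\circ$ be the sum of $\log h^\circ$ over the first $n$ rewards of arm $i$.

Optimality of $h^\circ$ along segments of $\Lambda_{\mu_1}$, with monotone convergence, gives $\mathbb E_{\nu_i}[h_\lambda/h^\circ]\le1$ for all $\lambda\in\Lambda_{\mu_1}$. Taking $\lambda=0$ gives $\mathbb E_{\nu_i}[1/h^\circ]\le1$. As $\mathbb E_{\nu_i}h^\circ<\infty$, the variable $\log h^\circ$ has exponential moments of both signs.

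Apply Ville's inequality to $e^{-S_n^\circ}M_n(\Lambda_{\mu_1})$, and to the products of $1/h^\circ$ taken backwards from time $x$. For $y>0$ this gives

$$\mathbb P\big(\sup_n(Z_{i,n}(\mu_1)-S_n^\circ)>y\big)\le e^{-y},\qquad\mathbb P\big(\max_{n\le x}S_n^\circ-S_x^\circ>y\big)\le e^{-y}.$$

Also $Z_{i,x}(\mu_1)\ge S_x^\circ-g(x)$. For $y=L^{1/4}$ and $x\le2L/D$, we obtain

$$\mathbb P(S_x^\circ\le L-3y)-2e^{-y}\le\mathbb P(E_0)\le P_1\le\mathbb P(S_x^\circ\le L+y).\tag{21}$$

Cramér's moderate deviation theorem (Feller, 1971, Section XVI.7) states that $\mathbb P(S_x^\circ\le xD-\sigma_i\sqrt x\,z)\sim\bar\Phi(z)$ uniformly for $|z|\le x^{1/7}$.

When $|z_i|\le L^{1/10}$, both thresholds in (21) correspond to $z=z_i+O(L^{-1/4})$. Then $\bar\Phi(z)\sim\bar\Phi(z_i)$ and $e^{-y}=o(\bar\Phi(z_i))$. Smaller values of $z_i$ are covered because $E_0$ decreases in $x$. Thus

$$\mathbb P(E_0)\sim P_1\sim\bar\Phi(z_i)\qquad(z_i\le L^{1/10}).\tag{22}$$

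If $z_i>L^{1/10}$, then $xD-L\ge cx^{3/5}$ and $f(T)+g(x)=L+O(\log x)$. Chernoff's bound gives

$$P_1\le e^{-cx^{1/5}},\qquad\bar\Phi(z_i)\le e^{-cx^{1/5}}.\tag{23}$$

The bound on $P_1$ also holds for $x\ge(1+\gamma)L/D$ when $\sigma_i=0$. By (3), the quantities in (23) are negligible relative to the products in the theorem.

**Upper bound.** Use (7) with $t_1=e^{\sqrt x}$ and $u=\mu_i+f(x)^{-2}$. By (6), $P_2\le e^{-\sqrt x}$. For large $x$ we have $cxf(x)^{-2\kappa}>f(t_1)+g(x)$, so Lemma A.2 gives $P_3\le e^{-\sqrt x}$. Proposition 4.4 with $b=f(x)$ bounds each factor of $P_4$. Together with (22) and (23), this proves the upper bound.

**Lower bound, first mechanism.** We show that for $x\le2L/D$,

$$\mathbb P(E_0,\ N_i(T)\le x)\le e^{-T^{1/4}}.\tag{24}$$

On this event, (5) gives $Z_{i,n}(\mu_1+L^{-2})\le L\le f(T/2)$ for all $n\le x$. So the index of arm $i$ is at least $\mu_1+L^{-2}$ at all times in $[T/2,T]$.

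At most $K(\sqrt T+1)$ rounds pull an arm that has fewer than $\sqrt T$ samples. Hence some arm $a$ and some $n\in[\sqrt T,T]$ satisfy $U_a(n,T)\ge\mu_1+L^{-2}$. By Lemma A.2, this has probability at most $KT\exp(-c\sqrt TL^{-2\kappa})$, which proves (24).

**Lower bound, second mechanism.** Take $A$ valid in Proposition 4.4 for all pairs $(\nu_j,\mu_i)$ with $j<i$. For a large constant $C'\ge2A$, put

$$n_0=\lceil C'\log x\rceil,\qquad t_2=x+Kn_0,\qquad b=f(t_2)=f(x)+o(1).$$

With $C=K(C'+1)$ in the theorem, we have $t_2\le T$. Define

$$\begin{aligned}E_1&=\bigcap_{j<i}\Big\{\max_{b/A\le n\le Ab}Z_{j,n}(\mu_i)>b\Big\},\\E_2&=\Big\{\sup_nZ_{i,n}(\mu_i)\le f(b/A)\Big\}\cap\bigcap_{a>i}\{Z_{a,n_0}(\mu_i)>b\}.\end{aligned}$$

By (6) and Lemma A.2, $\mathbb P(E_2)\to1$ if $C'$ is large enough.

On $E_1\cap E_2$, each arm $a\ne i$ has a count $n_a\in[b/A,n_0]$ with $U_a(n_a,t_2)<\mu_i$. The index of arm $i$ is at least $\mu_i$ at all times $t\ge b/A$. If $N_a(t)=n_a$ at a time $t\le t_2$, then $t\ge b/A$, and so arm $a$ is not pulled next. Therefore $N_a(t_2)\le n_0$ for every $a\ne i$, and

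$$N_i(T)\ge t_2-(K-1)n_0>x.$$

**Combining the mechanisms.** The event $E_1$ depends only on the arms $j<i$, so it is independent of $E_0$ and of $E_2$. For $z_i\le L^{1/10}$, use the disjoint events $E_0\cap E_1^c$ and $E_1\cap E_2$:

$$\mathbb P(N_i(T)>x)\ge\mathbb P(E_0)(1-\mathbb P(E_1))+\mathbb P(E_1)\mathbb P(E_2)-e^{-T^{1/4}}.$$

Here $\mathbb P(E_1)\to0$, and Proposition 4.4 bounds each of its factors from below. With (22), this gives the lower bound.

For $z_i>L^{1/10}$, or for $x\ge(1+\gamma)L/D$, the term $\mathbb P(E_1)\mathbb P(E_2)$ suffices by (23).

Finally, (4) and its lattice version follow from (3), since $f(x)^{C_1}e^{f(x)}\sim x\log^{2+C_1}x$. ∎

### A.5 Proof of Corollary 5.1

**Part 1.** The lower bound follows from $R(T)\ge\Delta_2N_2(T)$ and Theorem 4.5. For $\eta\in(0,1)$,

$$\mathbb P(R(T)>\Delta_2x)\le\mathbb P(N_2(T)>(1-\eta)x)+\sum_{a\ge3}\mathbb P\Big(N_a(T)>\frac{\eta\Delta_2x}{K\Delta_a}\Big).$$

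By Theorem 4.5 and (8), the right side is $((1-\eta)^{-\theta}+o(1))H(x)$. Let $\eta\downarrow0$.

**Part 2.** Write $\mathbb E[N_2(T)^q]=\int_0^Tqx^{q-1}\mathbb P(N_2(T)>x)\,dx$. The range $x\le2L/D_2$ contributes $O(L^q)$. By monotonicity, the range $x\ge T-CL$ contributes $O(LT^{q-1}H(T))$. On the remaining range, Theorem 4.5 and regular variation of $H$ give $(1+o(1))\frac q{q-\theta}T^qH(T)$.

By (8), $\mathbb E[N_a(T)^q]=o(T^qH(T))$ for $a\ge3$. Minkowski's inequality completes this part.

**Part 3.** Theorem 3.1, (21), (24) and the law of large numbers give $N_a(T)/L\to1/D_a$ in probability for every $a\ge2$. None of these uses regularity or $\sigma_a>0$.

For $q\le\theta$, the function $x^{q-1}H(x)$ is integrable at infinity, because $(2+C_1)\theta>1$. So Theorem 4.5 and (8) give $\mathbb E[(N_a(T)-2L/D_a)_+^q]\to0$. The convergence therefore holds in $q$-th mean.

In the lattice case, the same arguments apply with (3). ∎

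### A.6 Proof of Proposition 4.2

Suppose that $\theta<\infty$. From $J_0(0)\le1$ we get $\mathbb E|X|^{p\theta}<\infty$. The hypothesis then provides $\theta'>\theta$ as in condition 1 of Definition 4.1.

As in Step 2 of Appendix A.3, $\mathbb Eh_\lambda^{\theta'}\le1$ for small $\lambda$. Since $\mathbb Eh_\lambda<1$ for $\lambda\ne0$, we have $J<1$ on a punctured neighborhood of 0. Also $\lambda(0,s)\to0$ as $s\to\infty$. So the set $\{s:J_0(s)=1\}$ lies in $[0,n)$ for some integer $n$.

This set is nonempty. Otherwise, the compactness argument of Step 2 would give an admissible exponent larger than $\theta$. In particular, $\theta>1$.

Define

$$F(q,s)=\big\||X|^p-sX+\chi(s)\big\|_{L^q(\nu)}-\chi(s),\qquad B_n(q,u)=\max_{0\le s\le n}\{F(q,s)+su\}.$$

The identity

$$J_0(s)^{1/\theta}=1+\frac{F(\theta,s)+su-B}{B-su+\chi(s)}\tag{25}$$

shows that $B=B_n(\theta,u)$, and that the maximizers are the points where $J_0=1$.

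By Hölder's inequality, $L^q$ norms are log-convex in $1/q$. So $B_n$ is convex in $(1/q,u)$, and hence locally Lipschitz, on the open set where $q>1$ and $\mathbb E|X|^{pq}<\infty$.

Fix $q$. The function $B_n(q,\cdot)$ is convex and Lipschitz, so it is twice differentiable almost everywhere. Thus for almost every $u$ there are $s_*\in[0,n]$ and $C>0$ such that

$$B_n(q,u+t)\le B_n(q,u)+s_*t+Ct^2\qquad(t\in\mathbb R).\tag{26}$$

The pairs $(q,u)$ with this property form a Borel set. Since $F(q,s)+su\le B_n(q,u+t)-st$, the choice $t=(s-s_*)/(2C)$ gives

$$F(q,s)+su\le B_n(q,u)-\frac{(s-s_*)^2}{4C}\qquad(0\le s\le n).$$

Suppose that (26) holds at $(\theta,u)$. By (25), $s_*$ is then the only point with $J_0=1$, and $J_0''(s_*)<0$ if $s_*>0$. If $s_*=0$, then $J_0'(0)<0$ unless $u=-\partial_sF(\theta,0)$.

By Fubini's theorem, the pairs $(q,u)$ at which (26) fails or $u=-\partial_sF(q,0)$ form a null set. Its image under the locally Lipschitz map $(q,u)\mapsto(B_n(q,u),u)$ is null. Every irregular $(B,u)$ with $\theta<\infty$ lies in this image for some $n$. ∎

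## B Relevant Literature

Audibert et al. (2009) proved polynomial upper bounds on the regret tail of UCB algorithms. Fan and Glynn (2025) proved the lower bound for optimal algorithms, matched its exponent for KL-UCB in exponential families, and identified early underestimation of the best arm as the cause. The closest work to ours is that of Panda and Agrawal (2026), whose algorithm and classes we use. Our decomposition (7) refines the ones in those two papers. Simchi-Levi et al. (2023) and Gupta et al. (2026) study policies that accept a larger expected regret in exchange for a lighter tail.

For typical fluctuations, Fan and Glynn (2022) proved central limit theorems for the regret of Gaussian UCB and Thompson sampling. Deep and Agrawal (2026) proved one for the empirical $\mathrm{KL}_{\inf}$ with bounded observations, and asked about its connection to regret tails. The form of (4), a normal tail plus a power law, is familiar from sums of heavy-tailed variables; see Nagaev (1979).

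Several of our tools are known. The mixture bound for $\mathrm{KL}_{\inf}$ with exponent one is due to Agrawal et al. (2021), and the shrinking argument in Lemma A.1 is that of Blum and Kalai (1999). Expansion (15) follows the usual empirical likelihood argument (Owen, 2001). Step 4 uses Le Cam's contiguity argument.

Treating a likelihood ratio statistic as a random walk plus a slowly changing term is the idea of nonlinear renewal theory (Lai and Siegmund, 1977; Woodroofe, 1982). Chan and Lai (2000) give sharp crossing probabilities for such statistics in exponential families. Proposition 4.4 is a counterpart for $\mathrm{KL}_{\inf}$, where the critical dual variable lies on the boundary of its domain and the summands $\log h_\lambda$ are singular. Lundberg-type bounds have also been applied to greedy bandit policies by Zhou et al. (2026).
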